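# The Single-Pass Capacity of Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hillar, Chan, Taubman, and Rolnick constructed $n$-node Hopfield networks that recover $2^{\Omega(n^{d/(d+1)})}$ hypergraph memories from random noise while updating each node only once. We determine how many memories one pass can recover when the update order may be chosen. Fix a bit-flip probability $0<p<1/2$. Let the allowed failure probability $\epsilon$ be at most a small constant depending on $p$, and suppose $\Lambda=\ln(n/\epsilon)=o(n)$. Then the optimal number of memories is $\exp(\Theta(n\ln\Lambda/\Lambda))$. For fixed $\epsilon$ this is $\exp(\Theta(n\ln\ln n/\ln n))$, which exceeds the best published single-pass construction. Our upper and lower constants in the exponent differ by a factor less than $2\pi$, and their ratio tends to $1$ as $p\to1/2$. The construction uses symmetric weights in $\{0,\pm1\}$ and a prescribed order. The upper bound allows arbitrary real weights and any schedule that updates each node once.

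**Keywords:** Hopfield networks; error-correcting codes; exponential memory; single-pass recall; hypergraph codes

## 1. Introduction

A Hopfield network [1] is both a code and its own decoder. With random patterns and the outer-product rule, it recalls on the order of $n/\ln n$ memories exactly [2]. Structured patterns allow far more. Hillar and Tran [3] robustly stored $2^{\Omega(\sqrt n)}$ cliques. Hillar, Chan, Taubman, and Rolnick [4] used hypergraphs to reach $2^{\Omega(n^{d/(d+1)})}$ memories for every $d$, at a noise level that decreases with $d$. They also observed that their networks finish decoding in a single pass through the nodes. We ask how far capacity can be raised while keeping this property.

To our knowledge, the best published single-pass construction is that of Fiete, Schwab, and Tran [5]. It divides the nodes into majority-voting groups of logarithmic size and stores $2^{\Omega(n/\ln n)}$ memories at any fixed noise level below $1/2$. With repeated updates, the expander networks of Chaudhuri and Fiete [6] store $2^{\Omega(n)}$ memories at small noise levels. Recent work gives two-layer networks whose capacity is exponential in the size of a small hidden layer [7], and resolves the learning conjecture of [4] (see [8]). None of these results determines the single-pass capacity.

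We show that its logarithm has order $n\ln\ln n/\ln n$, for fixed noise, fixed small failure probability, and the best update order. More generally, we find the trade-off between capacity and failure probability (Theorems 1 and 2).

The answer has a simple interpretation. A node updated once cannot revise its decision, so a surprising decision needs about $\Lambda=\ln(n/\epsilon)$ bits of the cue as evidence. Only about $n/\Lambda$ decisions can therefore be surprising. However, the *position* of each one among the $n$ nodes can carry about $\ln\Lambda$ nats. The difficulty in proving this is that errors at different nodes may be strongly correlated, so individual nodes need not have error probability near $\epsilon/n$.

Section 2 outlines applications, and Section 3 gives definitions and credits the methods we use. The results are stated in Section 4 and proved in Section 5. Sections 6 and 7 discuss limitations and conclude.

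## 2. Applications

### 2.1. Error-Correcting Codes

Shannon's theorem permits codes of positive rate at every noise level below $1/2$. Theorem 2 shows that no Hopfield network decodes such a code in one pass with vanishing error at a fixed positive noise level. Repeated updates, as in [6], are therefore necessary.

### 2.2. Hypergraph Codes

The networks of [4] have $n=\binom v{d+1}$ nodes. Below their critical noise level, each node sums $\Theta(v)$ equally weighted inputs, and the mean of this sum is at distance $\Theta(v)$ from the threshold. By Hoeffding's inequality, they fail with probability $\exp(-\Omega(n^{1/(d+1)}))$. At this reliability the power $d/(d+1)$ is optimal for a single pass, and the number of stored bits can be increased by a factor of order exactly $\ln n$ (Corollary 3).

### 2.3. Theory of Learning

The upper bound assumes nothing about the weights. It limits single-pass recall under every learning rule, including minimum energy flow [4].

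## 3. Background

### 3.1. Hopfield Networks

We use states $x\in\{\pm1\}^n$, which is equivalent to the $\{0,1\}$ convention after a change of thresholds. A Hopfield network consists of a symmetric matrix $W$ with zero diagonal and a threshold vector $\theta$. Updating node $i$ sets $x_i=1$ if $\sum_jW_{ij}x_j>\theta_i$, and $x_i=-1$ otherwise. A *pass* updates each node once in a fixed order, as in the asynchronous dynamics of [4].

### 3.2. Single-Pass Capacity

For $\mu\in[-1,1]^n$, let $P_\mu$ be the product distribution on $\{\pm1\}^n$ with mean $\mu$. Throughout,
$$\rho=1-2p,\qquad \sigma^2=1-\rho^2=4p(1-p),\qquad \Lambda=\ln(n/\epsilon).$$
Note that $\Lambda\ge\ln n$. The *$p$-corruption* of $x$ flips each bit independently with probability $p$, so it has law $P_{\rho x}$.

**Definition 1.** A network *recalls $X$ in a single pass*, at noise $p$ with failure $\epsilon$, if every $x\in X$ is a fixed point and one pass from its $p$-corruption ends at $x$ with probability at least $1-\epsilon$. Let $M(n,p,\epsilon)$ be the largest such $|X|$ over all $n$-node Hopfield networks and update orders.

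All $n$ nodes are corrupted, and all must be restored. Adapting the index of robustness of [4], we say that a sequence of networks with memory sets $X_n$ has *single-pass index $1/2$* if the largest failure probability tends to zero for every fixed $p<1/2$.

The upper bound applies to a larger class of maps.

**Definition 2.** A *sequential threshold decoder* assigns an affine function $\ell_u:\mathbb R^n\to\mathbb R$ to each sign string $u$ of length less than $n$. On a cue $y$, it outputs $n$ signs in turn. After outputting $u$, it outputs $1$ if $\ell_u(y)>0$, and $-1$ otherwise.

Numbering the nodes in update order makes a pass such a decoder, with
$$\ell_{u_1\dots u_{i-1}}(y)=\sum_{j<i}W_{ij}u_j+\sum_{j\ge i}W_{ij}y_j-\theta_i .$$
The definition also covers asymmetric weights, self-connections, one synchronous step, and passes that update groups of nodes together.

### 3.3. Tools

We use the inequalities of Hoeffding and Bernstein [9] in the following form. Let $Z$ be a sum of $B$ independent signs, each of variance at most $\sigma^2$. For $g>0$, each of the events $Z-\mathbb EZ\ge g$ and $Z-\mathbb EZ\le-g$ has probability at most
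$$\exp\left(-\frac{g^2}{\min\{2B,\ 2\sigma^2B+4g/3\}}\right).\tag{1}$$
The bound with denominator $2B$ needs no variance assumption.

Our construction combines one-node-per-pattern memories [10] with the one-choice-per-section structure of sparse superposition codes [11]. The upper bound uses a variance budget resembling the perceptron mistake bound [12], and the truncated second-moment method for testing mixtures (see [13]). It also reveals extra information to remove correlations, an idea familiar from pinning arguments [14]. We prove the versions we need.

## 4. Results

Define
$$\kappa_-(p)=\frac{(1-2p)^2}{8}\max\left\{1,\frac1{2\pi p(1-p)}\right\},\qquad \kappa_+(p)=\frac{(1-2p)^2}{8}\cdot\frac{1-p}{p}.$$

### 4.1. Selector Codes

**Theorem 1.** *Fix $0<p<1/2$, and let $\epsilon=\epsilon_n\in(0,1)$ satisfy $\Lambda=o(n)$. There are an $n$-node Hopfield network with weights in $\{0,\pm1\}$, an update order, and a set $X$ with*
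$$\ln|X|\ge(\kappa_-(p)-o(1))\,\frac{n\ln\Lambda}{\Lambda},$$
*such that the network recalls $X$ in a single pass with failure $\epsilon$ at every noise level $p'\le p$.*

### 4.2. The Single-Pass Bound

**Theorem 2.** *For each $0<p<1/2$ there is $\epsilon_0(p)>0$ with the following property. Let $0<\epsilon\le\epsilon_0(p)$. If a sequential threshold decoder outputs each $x\in X\subseteq\{\pm1\}^n$ from its $p$-corruption with probability at least $1-\epsilon$, then*
$$\ln|X|\le(\kappa_+(p)+o(1))\,\frac{n\ln\Lambda}{\Lambda}.$$
*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\epsilon$ and the decoder.*

### 4.3. Optimal Capacity

**Corollary 1.** *For fixed $0<p<1/2$ and fixed $0<\epsilon\le\epsilon_0(p)$,*
$$\kappa_-(p)-o(1)\le\frac{\ln M(n,p,\epsilon)}{n\ln\ln n/\ln n}\le\kappa_+(p)+o(1).$$
*The ratio $\kappa_+/\kappa_-$ is less than $2\pi$, and it tends to $1$ as $p\to1/2$.*

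**Corollary 2.** *Let $f(n)\ge0$. There are Hopfield networks with single-pass index $1/2$ and $\ln|X_n|\ge f(n)$ for all large $n$ if and only if $f(n)=o(n\ln\ln n/\ln n)$.*

**Corollary 3.** *Fix $d\ge1$ and $0<p<1/2$. If $\epsilon=\exp(-\Theta(n^{1/(d+1)}))$, then $\ln M(n,p,\epsilon)=\Theta(n^{d/(d+1)}\ln n)$.*

## 5. Proofs

### 5.1. Selector Construction

**Proof of Theorem 1.** Fix an odd integer $T$ and $\eta>0$. Let $\beta=\mathbb E|\xi_1+\dots+\xi_T|/T$, where the $\xi_t$ are independent uniform signs. The network will be a disjoint union of identical blocks. Each block has $B$ *carrier* nodes and $Tm$ *selector* nodes $(t,k)\in[T]\times[m]$, where $m=\lfloor B/\ln B\rfloor$ and $B$ is large.

*The patterns.* Assign a vector $A_{t,k}\in\{\pm1\}^B$ to each selector. For $\mathbf k=(k_1,\dots,k_T)\in[m]^T$, let $z(\mathbf k)$ be the coordinatewise majority of $A_{1,k_1},\dots,A_{T,k_T}$. We can choose the vectors so that
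$$\left|\langle A_{t,k},z(\mathbf k)\rangle-\beta B\,\mathbf 1[k=k_t]\right|\le B^{2/3}\quad\text{for all }t,k,\mathbf k.\tag{2}$$
Indeed, choose all entries independently and uniformly. The inner product is then a sum of $B$ independent signs, each with mean $\beta$ if $k=k_t$ and mean $0$ otherwise. By Hoeffding's inequality, (2) fails with probability at most $2Tm^{T+1}e^{-B^{1/3}/2}$, which is less than $1$ for large $B$.

The memory indexed by $\mathbf k$ has carriers $z(\mathbf k)$. Its selectors $(t,k_t)$ equal $1$ and are called *active*. Its other selectors equal $-1$.

*The network.* Join selector $(t,k)$ to carrier $j$ with weight $A_{t,k}(j)$, and set all other weights to zero. Give each selector threshold $\rho\beta B/2$, and give carrier $j$ threshold $-\sum_{t,k}A_{t,k}(j)$. Update the selectors before the carriers.

When the selectors are correct, the input to carrier $j$ minus its threshold is $2\sum_tA_{t,k_t}(j)$. This is nonzero because $T$ is odd, and its sign is $z_j(\mathbf k)$. When the carriers are correct, (2) shows that the selectors update correctly. All $m^T$ memories are therefore fixed points, and a pass succeeds whenever all selectors update correctly.

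*The noise.* Selectors read only carriers. At noise $p'\le p$, an active selector has mean input at least $\rho\beta B-B^{2/3}$, and an inactive one has mean input at most $B^{2/3}$. An error requires a one-sided deviation of at least $g=\rho\beta B/2-B^{2/3}$. By (1), its probability is at most $e^{-(I_T-o(1))B}$, where
$$I_T=\frac{\rho^2\beta^2}{8\min\{1,\ \sigma^2+\rho\beta/3\}}.$$
Take $B=\lceil(1+\eta)\Lambda/I_T\rceil$. For large $n$, each selector errs with probability at most $e^{-\Lambda}=\epsilon/n$. A union bound over the whole network gives failure at most $\epsilon$.

*The count.* Since $Tm=o(B)$ and $B=o(n)$, there is room for $(1-o(1))n/B$ blocks. Leftover nodes receive no weights and threshold $1$, and equal $-1$ in every memory. Choosing a memory separately in each block gives
$$\ln|X|=(1-o(1))\frac nB\,T\ln m=\left(\frac{TI_T}{1+\eta}-o(1)\right)\frac{n\ln\Lambda}\Lambda .$$
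For $T=1$ we have $\beta=1$, so $TI_T\ge\rho^2/8$. As $T\to\infty$, the central limit theorem gives $T\beta^2\to2/\pi$, so $TI_T\to\rho^2/(4\pi\sigma^2)$. The larger of these two values is $\kappa_-(p)$. Since $T$ and $\eta$ were arbitrary, the theorem follows. □

### 5.2. Shifting the Noise

For the upper bound, we perturb the mean of the noise and examine when decoding fails. Fix $\eta\in(0,1/2)$ and set
$$r=\frac{2\rho}{1+\rho},\qquad c=\frac{p^2}{36},\qquad\epsilon_0=\frac{c^2}{16}.$$
Implied constants, and the meaning of "large $n$", depend only on $p$ and $\eta$. We have $\rho<r<1$ and
$$1-r^2=\frac{(1-\rho)(1+3\rho)}{(1+\rho)^2}\ge1-\rho=2p.\tag{3}$$

Write $D$ for relative entropy in nats. For single signs with means $\mu'$ and $\mu$, it equals $\mathrm{kl}(\mu'\|\mu)=\int_\mu^{\mu'}\frac{\mu'-t}{1-t^2}\,dt$. Hence
$$\frac{(\mu'-\mu)^2}2\le\mathrm{kl}(\mu'\|\mu)\le\frac{(\mu'-\mu)^2}{2(1-\max\{\mu^2,\mu'^2\})}.\tag{4}$$

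The first lemma says that noise moves every linear function appreciably.

**Lemma 1.** *If $\mu\in[-r,r]^n$ and $\|w\|_2=1$, then $P_\mu[\langle w,y-\mu\rangle<-c]\ge c$.*

**Proof.** Let $Z=\langle w,y-\mu\rangle$. By (3), $2p\le\mathbb EZ^2\le1$. The summands of $Z$ are independent, centered, and bounded by $2$, so
$$\mathbb EZ^4\le3(\mathbb EZ^2)^2+4\mathbb EZ^2\le7\mathbb EZ^2 .$$
Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$, so $\mathbb E|Z|\ge2p/3$. Since $Z$ is centered, Cauchy–Schwarz gives
$$p/3\le\mathbb E\max\{-Z,0\}\le c+\sqrt{\Pr[Z<-c]}.$$
As $c\le p/6$, the claim follows. □

The second lemma says that a rare event cannot become common under many nearly orthogonal small shifts.

**Lemma 2.** *Let $n$ be large, let $x\in\{\pm1\}^n$, and let $F$ be an event with $P_{\rho x}(F)\le\epsilon\le\epsilon_0$. Suppose $\delta^1,\dots,\delta^N\in\mathbb R^n$ satisfy:*

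1. *$\rho x+\delta^k\in[-r,r]^n$ and $D(P_{\rho x+\delta^k}\|P_{\rho x})\le(1-2\eta)\Lambda$ for all $k$;*
2. *$\langle\delta^k,\delta^l\rangle\le\sigma^2\ln2$ for all $k\ne l$;*
3. *$P_{\rho x+\delta^k}(F)\ge c$ for all $k$.*

*Then $N\le8c^{-2}ne^{-\eta\Lambda}$.*

**Proof.** Assume $N\ge1$. The likelihood ratio of $P_{\rho x+\delta^k}$ to $P_{\rho x}$ is
$$L_k(y)=\prod_j\left(1+\frac{\delta^k_j(y_j-\rho x_j)}{\sigma^2}\right).$$
On the cube, $\ln L_k$ is affine in $y$, with coefficients $\operatorname{artanh}(\rho x_j+\delta^k_j)-\operatorname{artanh}(\rho x_j)$. Under the shifted law, its mean is at most $(1-2\eta)\Lambda$. By (3) and (4), its variance is at most $\|\delta^k\|_2^2/(2p)^2\le\Lambda/(2p^2)$. For large $n$, Chebyshev's inequality therefore gives
$$P_{\rho x+\delta^k}\left[L_k>e^{(1-\eta)\Lambda}\right]\le c/2 .$$

Let $\tilde L_k=L_k\mathbf 1[L_k\le e^{(1-\eta)\Lambda}]$. With expectations taken under $P_{\rho x}$,
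$$\mathbb E[\mathbf 1_F\tilde L_k]\ge c/2,\qquad\mathbb E\tilde L_k^2\le e^{(1-\eta)\Lambda}.$$
For $k\ne l$,
$$\mathbb E\tilde L_k\tilde L_l\le\mathbb EL_kL_l=\prod_j\left(1+\frac{\delta^k_j\delta^l_j}{\sigma^2}\right)\le e^{\langle\delta^k,\delta^l\rangle/\sigma^2}\le2 .$$
Here each factor is nonnegative, being the expectation of a product of likelihood ratios. Applying Cauchy–Schwarz to $\mathbf 1_F$ and $N^{-1}\sum_k\tilde L_k$ yields
$$\frac{c^2}4\le\epsilon\left(2+\frac{e^{(1-\eta)\Lambda}}N\right).$$
The result follows from $2\epsilon\le c^2/8$ and $\epsilon e^\Lambda=n$. □

The third lemma constructs shifts that give two populations of cues the same mean.

**Lemma 3.** *Let $\Delta\in[-2,2]^n$ and $a=\rho\Delta/2$. Put $\gamma_j=1$ if $|a_j|\le r-\rho$, and $\gamma_j=1+|a_j|$ otherwise. For $s\in\{\pm1\}$ and $x\in\{\pm1\}^n$, define $\delta=\delta(\Delta,s,x)$ by*
$$\rho x_j+\delta_j=\frac{\rho x_j-sa_j}{\gamma_j}.$$

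*(a) We have $\rho x+\delta\in[-r,r]^n$ and $D(P_{\rho x+\delta}\|P_{\rho x})\le\kappa_+\|\Delta\|_2^2$.*

*(b) We have $\delta_j=-sa_j$ whenever $|a_j|\le r-\rho$, and $\|\delta+sa\|_1\le3\|a\|_2^2/(r-\rho)$.*

*(c) If random states $x^+,x^-$ satisfy $\mathbb Ex^+-\mathbb Ex^-=\Delta$, then $\rho x^++\delta(\Delta,1,x^+)$ and $\rho x^-+\delta(\Delta,-1,x^-)$ have the same mean.*

**Proof.** (a) Note that $|a_j|\le\rho$. If $\gamma_j=1$, the shifted coordinate has absolute value at most $r$ by definition. Otherwise its absolute value is at most $(\rho+|a_j|)/(1+|a_j|)\le2\rho/(1+\rho)=r$.

It remains to show that coordinate $j$ contributes relative entropy at most
$$\frac{1+\rho}{1-\rho}\cdot\frac{a_j^2}2=\kappa_+\Delta_j^2 .$$
When $\gamma_j>1$, we have $\delta_j=-(sa_j+|a_j|\rho x_j)/\gamma_j$. If also $sa_j$ and $x_j$ have the same sign, then $|\delta_j|\le(1+\rho)|a_j|$ and $|\rho x_j+\delta_j|\le\rho$, so (4) gives the bound. In every other case $|\delta_j|\le|a_j|$, and (3) and (4) give the stronger bound $a_j^2/(2(1-\rho))$.

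(b) The first statement is immediate. At the remaining coordinates, $|\delta_j+sa_j|\le3|a_j|\le3a_j^2/(r-\rho)$.

(c) The two means differ in coordinate $j$ by $(\rho\Delta_j-2a_j)/\gamma_j=0$. □

### 5.3. Counting Memories

**Proof of Theorem 2.** For $x\in X$, let $F_x$ be the set of cues on which the decoder does not output $x$. Thus $P_{\rho x}(F_x)\le\epsilon$.

*Revealing a memory.* Choose $x$ uniformly from $X$ and reveal it in $n$ steps. Let $\mathcal F_{i-1}$ be the information revealed before step $i$; it will include $x_1,\dots,x_{i-1}$. Define
$$q_i=\min_{s=\pm1}\Pr[x_i=s\mid\mathcal F_{i-1}],$$
$$\Delta^i=\mathbb E[x\mid\mathcal F_{i-1},x_i=1]-\mathbb E[x\mid\mathcal F_{i-1},x_i=-1],$$
with $\Delta^i=0$ if $q_i=0$. Step $i$ is

- *predictable* if $q_i<\Lambda^{-2}$;
- *wide* if $q_i\ge\Lambda^{-2}$ and $\kappa_+\|\Delta^i\|_2^2>(1-2\eta)\Lambda$;
- *narrow* otherwise.

The type of the step is determined by $\mathcal F_{i-1}$. At every step we reveal $x_i$. At a narrow step we then also reveal the integer $\lfloor\Lambda\langle\Delta^i,x\rangle\rfloor$ and the coordinates of $x$ in
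$$S_i=\{j:|\Delta^i_j|\ge\Lambda^{-2}\}.$$
This defines $\mathcal F_i$.

At a narrow step, $\|\Delta^i\|_2^2=O(\Lambda)$, so $|S_i|=O(\Lambda^5)$. The integer has $O(n\Lambda)$ possible values, and $\ln n\le\Lambda$. The extra information thus has entropy $O(\Lambda^5)$. Let $K$ be the number of narrow steps, and let $h$ be binary entropy in nats. Since the revealed information determines $x$, the chain rule gives
$$\ln|X|\le\sum_i\mathbb Eh(q_i)+O(\Lambda^5)\,\mathbb EK.\tag{5}$$

*The variance budget.* The conditional mean of $x$ is a martingale as information is revealed. Treat $x_i$ and the extra information as separate revelations. The increment caused by $x_i$ has conditional mean square $q_i(1-q_i)\|\Delta^i\|_2^2$. Martingale increments are orthogonal and $\|x\|_2^2=n$, so
$$\sum_i\mathbb E\left[q_i(1-q_i)\|\Delta^i\|_2^2\right]\le n.$$
In particular,
$$\sum_i\mathbb E\left[q_i(1-q_i)\,\mathbf 1[i\text{ is wide}]\right]\le\frac{\kappa_+n}{(1-2\eta)\Lambda}.\tag{6}$$

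We next show that narrow steps are rare. At such a step, put $a^i=\rho\Delta^i/2$ and $\delta^i=\delta(\Delta^i,x_i,x)$. Call the step *harmful for $x$* if $P_{\rho x+\delta^i}(F_x)\ge c$. Lemma 3(a) shows that $\delta^i$ satisfies condition 1 of Lemma 2. By (4), it also satisfies $\|\delta^i\|_2\le\sqrt{2\Lambda}$.

*Claim 1. Every $x\in X$ has at most $8c^{-2}ne^{-\eta\Lambda}$ harmful steps.*

Fix $x$, and let $i<k$ be two of its narrow steps. All memories consistent with $\mathcal F_{k-1}$ agree on $S_i$, and their inner products with $\Delta^i$ lie in an interval of length $1/\Lambda$. The vector $\Delta^k$ is a difference of two averages of these memories. Therefore
$$\Delta^k=0\text{ on }S_i,\qquad|\langle\Delta^i,\Delta^k\rangle|\le1/\Lambda .$$
It follows that $a^k$ and $\delta^k$ also vanish on $S_i$. Outside $S_i$, we have $|a^i_j|<\Lambda^{-2}\le r-\rho$ for large $n$, so $\delta^i_j=-x_ia^i_j$. Lemma 3(b) now gives
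$$|\langle\delta^i,\delta^k\rangle|=|\langle a^i,\delta^k\rangle|\le|\langle a^i,a^k\rangle|+\Lambda^{-2}\|\delta^k+x_ka^k\|_1=O(1/\Lambda).$$
Hence condition 2 of Lemma 2 holds for large $n$. Harmful steps satisfy condition 3 with $F=F_x$, which proves the claim.

*Claim 2. Given $\mathcal F_{i-1}$, a narrow step $i$ is harmful with probability $\Omega(\Lambda^{-5/2})$.*

Condition on $\mathcal F_{i-1}$. This fixes the affine function $\ell=\ell_{x_1\dots x_{i-1}}$. Both values of $x_i$ occur, and every memory is output on some cue, so $\ell$ is not constant. Rescale it by a positive number so that its linear part has norm $1$.

If $x_i\ell(y)<0$, then $y\in F_x$, because either an earlier output or the $i$th output is wrong. Lemma 1 therefore shows that, for $\mu\in[-r,r]^n$,
$$x_i\ell(\mu)\le c\quad\Longrightarrow\quad P_\mu(F_x)\ge c.\tag{7}$$
Since $\epsilon<c$, we must have $x_i\ell(\rho x)>c$. Consequently the random variable
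$$Y=x_i\,\ell(\rho x+\delta^i)$$
is always at least $-\sqrt{2\Lambda}$. Because $\ell$ is affine, Lemma 3(c) gives
$$\mathbb E[Y\mid x_i=1]+\mathbb E[Y\mid x_i=-1]=0 .$$
Choose a sign $s$ for which $\mathbb E[Y\mid x_i=s]\le0$. Markov's inequality for $Y+\sqrt{2\Lambda}$ yields
$$\Pr[Y\le c\mid x_i=s]\ge\frac c{c+\sqrt{2\Lambda}}.$$
The event $x_i=s$ has probability at least $\Lambda^{-2}$, and by (7) the step is harmful whenever $Y\le c$. This proves the claim.

Comparing the two estimates for the expected number of harmful steps, we obtain
$$\mathbb EK=O\left(\Lambda^{5/2}ne^{-\eta\Lambda}\right).\tag{8}$$

*Summing the entropy.* For $0<q\le1/2$, we have $(1-q)\ln\frac1{1-q}\le q\le2q(1-q)$ and $q^2\ln\frac1q\le q(1-q)$. Together with $\ln\frac1q\le\ln\Lambda+\frac1{q\Lambda}$, these give
$$h(q)\le q(1-q)\left(\ln\frac1q+3\right)\le q(1-q)(\ln\Lambda+3)+\frac1\Lambda.\tag{9}$$

By (9), the predictable steps contribute $O(n/\Lambda)$ to (5). By (8), the narrow steps and their extra information contribute $O(\Lambda^{15/2}ne^{-\eta\Lambda})=O(n/\Lambda)$. Bounding the wide steps by (6) and (9), we conclude that
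$$\ln|X|\le\frac{\kappa_+}{1-2\eta}\cdot\frac{n\ln\Lambda}\Lambda+O\left(\frac n\Lambda\right).$$
Since $\Lambda\ge\ln n$ and $\eta$ was arbitrary, the theorem follows. □

### 5.4. The Corollaries

**Proof of Corollaries 1 and 3.** Apply both theorems with $\Lambda=\ln n+O(1)$ and $\Lambda=\Theta(n^{1/(d+1)})$, respectively. The statements about the constants follow from
$$\frac{\kappa_+}{\kappa_-}=\min\left\{\frac{1-p}p,\ 2\pi(1-p)^2\right\}.\qquad\square$$

**Proof of Corollary 2.** Suppose such networks exist. For every fixed $0<p<1/2$, Theorem 2 with $\epsilon=\epsilon_0(p)$ gives
$$\limsup_{n\to\infty}\frac{f(n)\ln n}{n\ln\ln n}\le\kappa_+(p).$$
The right side tends to zero as $p\to1/2$.

Conversely, let $f(n)=o(n\ln\ln n/\ln n)$. For each integer $j\ge3$, apply Theorem 1 with $p=1/2-1/j$ and $\epsilon=1/j$. It provides networks with at least $e^{f(n)}$ memories for all $n\ge n_j$, where we may take $n_j$ strictly increasing. Use these networks for $n_j\le n<n_{j+1}$. Each tolerates all smaller noise levels, so the sequence has single-pass index $1/2$. □

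## 6. Discussion

Randomness in the decoder does not evade the upper bound. Suppose the order or thresholds are random, independently of the cue, and each memory has failure probability at most $\epsilon\le\epsilon_0/2$. Some realization has average failure at most $\epsilon$, so it recalls at least half of the memories with failure at most $2\epsilon$. Theorem 2 applies to that half. This includes one pass of Glauber dynamics, which amounts to using random thresholds.

The results have several limitations. Theorem 1 needs selectors to be updated before carriers, whereas the networks of [4,5] also work in one synchronous step. Our upper bound covers the synchronous case, but we do not claim that it is attained there. The weights in Theorem 1 are designed, and we have not shown that minimum energy flow learns them. Theorem 2 assumes a sufficiently small failure probability. Finally, the leading constant is determined only in the limit $p\to1/2$; its value at a fixed noise level remains open.

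## 7. Conclusions

At fixed noise $0<p<1/2$ and fixed small failure probability, a Hopfield network with the best update order recalls $\exp(\Theta(n\ln\ln n/\ln n))$ memories in one pass. This improves on hypergraph codes and majority groups, and it shows that a positive information rate requires updating some nodes more than once.
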